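\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\def\RR{\mathbb R}
\def\Ex{\mathbb E}
\def\X{\mathcal X}
\def\P{\mathcal P}
\def\En{\mathcal E}
\def\DD{\Delta}
\def\GG{\Gamma}
\def\Ep{\varepsilon}
\def\Reg{\mathrm{Reg}}
\def\PReg{\overline{\mathrm{Reg}}}
\DeclareMathOperator*{\argmax}{argmax}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\begin{center}
{\bf \Large Dirichlet Energy Decides Which Lazy Algorithms are Universal}\\[3mm]
{\large Claude. Autonomous unpublished manuscript}
\end{center}

\section*{Abstract}

\noindent An online algorithm is universal if it has $O(\sqrt N)$ regret for adversarial costs and $O(1)$ pseudo-regret for i.i.d costs. We give a necessary and sufficient condition for Follow-the-Regularised-Leader to be universal. It applies to every regulariser, every nonincreasing sequence of step sizes and every compact convex domain. The condition comes from a formula, exact to leading order, that expresses the pseudo-regret as a Dirichlet energy of the regulariser. For strongly convex separable regularisers $\sum_j f(x(j))$ on the simplex it reads $\int_0^1 f'(s)^2ds<\infty$. When this fails and there are three or more vertices, not even a data-dependent step size gives a universal algorithm. On polytopes we show that every bounded strongly convex regulariser, in every norm, can be made universal at an arbitrarily small cost in its adversarial bound.

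\section{Introduction}

We determine which lazy algorithms for online linear optimisation are universal. Mourtada and Ga\"iffas \cite{MG} proved that Hedge, tuned for an adversary, has bounded pseudo-regret for i.i.d costs on the simplex. Anderson and Leith \cite{AL} proved the same for lazy Subgradient. Both algorithms are cases of Follow-the-Regularised-Leader (FTRL), but their regularisers have little in common and each proof is specific to its regulariser. Since greedy Subgradient is not universal \cite{AL}, one might guess that laziness is the whole explanation. We show this guess is wrong and identify the missing condition.

On turn $n$ the learner picks an action $x_n$ from a compact convex set $\X\subset\RR^d$, then sees a cost vector $b_n$ and pays $b_n\cdot x_n$. By a {\it lazy algorithm} we mean FTRL with a regulariser $\psi$ and step sizes $\eta_n$. Its next action minimises $\eta_n(b_1+\ldots+b_n)\cdot x+\psi(x)$. The entropy gives Hedge and the squared norm gives lazy Subgradient.

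The answer is simplest on the simplex with $\psi(x)=\sum_j f(x(j))$ and $\eta_n=\eta/\sqrt n$. Let $f$ be continuous and convex on $[0,\infty)$ and strongly convex on $[0,1]$. Every such algorithm has $O(\sqrt N)$ regret. It is universal if and only if
$$\int_0^1 f'(s)^2\,ds<\infty .$$
Thus infinite steepness at the boundary is harmless provided the slope is square integrable. The entropy and the squared norm both pass this test. The Tsallis regulariser $f(s)=-s^\alpha/\alpha$ passes exactly when $\alpha>1/2$.

\subsection{Related Work}

The closest work is \cite{AL,MG}. Anderson and Leith later extended their $O(1)$ bound to all polytopes \cite{ALpoly} and proved a logarithmic bound on strongly convex domains \cite{ALcurved}. Amir et al.\ \cite{Amir} treat Hedge with corrupted costs. Bilodeau, Negrea and Roy \cite{BNR} design a regulariser for settings between the i.i.d and adversarial ones. Fast rates on curved domains are studied in \cite{Huang,TI}, and \cite{FlipFlop,Sani} adapt to easy data by combining two algorithms. These papers analyse particular algorithms. We know of no earlier characterisation of the universal regularisers, even on the simplex.

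For separable regularisers it is known that the weight on a bad action decays like the inverse function of $f'$. This appears in the study of learning in games \cite{MS,GVM}, and it underlies the choice $\alpha=1/2$ in the bandit algorithm of Zimmert and Seldin \cite{ZS}. It suggests the integral test above, but does not apply to other regularisers or domains. Many best-of-both-worlds proofs assume the optimal action is unique, and this assumption has been removed for several bandit algorithms \cite{JLL}. We will see it cannot be removed for general regularisers.

On the adversarial side it is standard that a bounded strongly convex regulariser gives $O(\sqrt N)$ regret \cite{Orabona}. For symmetric domains some regulariser is close to minimax optimal \cite{SST,GSJ}. Johnson et al.\ \cite{Johnson} show in one dimension that quadratic growth of the regulariser is necessary. Lower bounds on the regret of FTRL for arbitrary sequences, of the kind we use in Appendix A, appear in \cite{GMM}.

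\subsection{Results and Contribution}

Theorem \ref{formula} computes the pseudo-regret for any bounded strongly convex regulariser on any compact convex domain, with step sizes $\eta/\sqrt n$. Up to a factor $1+o(1)$ and an additive constant, it is a Gaussian average of a Dirichlet energy. In particular the distribution matters only through its mean and covariance. No gap, smoothness or uniqueness assumption is needed. Theorem \ref{classify} combines this with a converse to the standard adversarial bound and classifies the universal lazy algorithms.

The main step is Lemma \ref{harnack}. The usual central limit theorems have errors of order $1/\sqrt n$ on turn $n$, and these add up to $\sqrt N$, which is far too much to detect a bounded sum. The lemma shows that by changing the time slightly we need only pay the {\it square} of the error in the noise, divided by $\sqrt n$. Zhai's theorem \cite{Zhai} makes these payments summable. We also describe the suboptimality of an action as the minimiser of a function of one variable. That device is borrowed from statistics \cite{Chatterjee,vdGW}.

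Section \ref{polytopes} makes the classification explicit on polytopes. Theorem \ref{upper} is a single bound that contains the known rates for Hedge and Subgradient and allows ties. Theorem \ref{vertex} reduces the case of a unique optimum to an integral along one line segment. We deduce the test above, and also show that Follow-the-Perturbed-Leader with $O(\sqrt N)$ regret is universal exactly when its perturbation has finite variance. Theorem \ref{repair} turns the standard bound $V\sqrt N$ for any regulariser in any norm into a universal algorithm with pseudo-regret $O(V^2/\DD)$, where $\DD$ is the suboptimality gap.

Section \ref{counter} shows how universality fails. In particular Theorem \ref{adaptive} says that no adaptive step size can rescue the $1/2$-Tsallis regulariser or the log-barrier.

\section{Terminology and Notation}

\noindent The domain $\X\subset\RR^d$ is compact and convex with Euclidean diameter $D>0$. We write $\|\cdot\|$ for the Euclidean norm, $x(j)$ for coordinates, and $W(z)=\max\{z\cdot(x-y):x,y\in\X\}$ for the width of $\X$ in direction $z$.

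A {\it regulariser} is a lower semicontinuous convex function $\psi:\X\to\RR\cup\{\infty\}$, not identically infinite, such that
$$Q(\theta)=\argmax_{x\in\X}\big(\theta\cdot x-\psi(x)\big)$$
is a single point for every $\theta\in\RR^d$. The maximum value is $\psi^*(\theta)$. Adding a constant does not change $Q$, so in proofs we take $\min\psi=0$ and write $H=\sup_\X\psi$. Standard facts about $Q$ are collected in Appendix B.

Arbitrary cost vectors are written $b_1,b_2,\ldots$ and their regret is
$$\Reg_N=\max_{x\in\X}\sum_{i=1}^Nb_i\cdot(x_i-x).$$
I.i.d cost vectors are written $a_1,a_2,\ldots$ and are always bounded. They have mean $a$ and covariance $\Sigma$, and satisfy $\|a_i-a\|\le R$. We put $Z_n=n^{-1/2}\sum_{i=1}^n(a-a_i)$. The gap of an action and the pseudo-regret are
$$\GG(x)=a\cdot x-\min_{y\in\X}a\cdot y\in[0,W(a)],\qquad \PReg_N=\Ex\sum_{i=1}^N\GG(x_i).$$

An algorithm {\it has $O(\sqrt N)$ regret} if for each $L$ there is $C$ such that $\Reg_N\le C\sqrt N$ for all $N$ and all sequences with $\|b_i\|\le L$. It is {\it universal} if also $\sup_N\PReg_N<\infty$ for each i.i.d sequence.

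\begin{definition}
Let $\psi$ be bounded and $a,\theta\in\RR^d$. The {\it profile} of $\psi$ is
$$m_\theta(\Ep)=\min\{\psi(x)-\theta\cdot x:\ x\in\X,\ \GG(x)\le\Ep\},\qquad\Ep\ge0.$$
The {\it energy} and {\it truncated energy} are
$$\En(a,\theta)=\int_0^\infty m_\theta'(\Ep)^2\,d\Ep,\qquad\En_T(a,\theta)=\int_0^\infty\min\{m_\theta'(\Ep)^2,T^2\}\,d\Ep.$$
\end{definition}

The profile is convex, nonincreasing, and constant for $\Ep\ge W(a)$. It is continuous at zero by compactness and lower semicontinuity. Its slope measures how strongly the tilted regulariser resists being pushed towards the optimal face.

\section{Pseudo-Regret}

\noindent We study Algorithm 1. Except in Section \ref{adaptivesection} the step sizes are fixed in advance and nonincreasing.

\begin{algorithm}[!h]\caption{Follow-the-Regularised-Leader}
\DontPrintSemicolon
\KwData{Domain $\X$. Regulariser $\psi$. Step sizes $\eta_1\ge\eta_2\ge\ldots>0$.}
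play $x_1=Q(0)$\;
\For{$n=1,2,\ldots$}{
observe $b_n$ and pay $b_n\cdot x_n$\;
play $x_{n+1}=Q\big(-\eta_n(b_1+\ldots+b_n)\big)$\;}
\end{algorithm}

The first theorem says the textbook conditions for $O(\sqrt N)$ regret are also necessary.

\begin{theorem}\label{worstcase}
Algorithm 1 has $O(\sqrt N)$ regret if and only if
\begin{enumerate}
\item[(i)] $\eta_n\sqrt n$ is bounded above and bounded away from zero, and
\item[(ii)] $\psi$ is bounded and strongly convex.
\end{enumerate}
Moreover suppose $\eta_n=\eta/\sqrt n$, that $\psi$ is $\mu$-strongly convex in some norm, and that the costs have dual norm at most $L$. Then
\begin{equation}\label{standard}
\Reg_N\le\Big(\frac H\eta+\frac{\eta L^2}\mu\Big)\sqrt N.
\end{equation}
\end{theorem}

\begin{proof}This is proved in Appendix A.\end{proof}

The next two theorems are our main results.

\begin{theorem}\label{formula}
Let $\psi$ be bounded and $\mu$-strongly convex in the Euclidean norm, and let $\eta_n=\eta/\sqrt n$. Let $Z$ be a centred Gaussian vector with covariance $\Sigma$ and define
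$$G_N=\frac1{\eta^2}\,\Ex\big[\En_{\eta\sqrt N}(a,\eta Z)\big].$$
Then for every $N$ and every $\delta\in(0,1]$ Algorithm 1 satisfies
$$\big|\PReg_N-G_N\big|\le\delta G_N+W(a)+\frac{700\,\eta dR^2}{\mu\delta}.$$
Hence the pseudo-regret is bounded if and only if $\Ex[\En(a,\eta Z)]<\infty$. Otherwise $\PReg_N/G_N\to1$.
\end{theorem}

\begin{theorem}\label{classify}
Algorithm 1 is universal if and only if (i) and (ii) hold and
\begin{enumerate}
\item[(iii)] $\Ex[\En(a,Z)]<\infty$ for every $a\in\RR^d$ and every centred Gaussian vector $Z$, degenerate or not.
\end{enumerate}
\end{theorem}

Both proofs follow the function
$$\gamma(\theta,t)=\GG\big(Q(\theta-ta)\big),$$
which is continuous, and is nonincreasing in $t$ by \eqref{monotone}. Writing $\rho_n=\eta_n\sqrt n$ we have
\begin{equation}\label{action}
\GG(x_{n+1})=\gamma(\rho_nZ_n,\rho_n\sqrt n).
\end{equation}
So $\theta$ is the noise and $t$ is the accumulated drift. The plan is to integrate over $t$ with the noise frozen, and then show that $Z_n$ can be replaced by the frozen Gaussian $Z$. The first step produces the energy.

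\begin{lemma}\label{layer}
For bounded $\psi$ and $0<T\le\infty$ we have $\En_T(a,\theta)=\int_0^T2t\,\gamma(\theta,t)\,dt$.
\end{lemma}

\begin{proof}
The point $x=Q(\theta-ta)$ minimises $\psi(y)-\theta\cdot y+t\GG(y)$ over $\X$. Comparing it with the point that attains $m_\theta(\Ep)$ gives
$$m_\theta(\Ep)+t\Ep\ge\psi(x)-\theta\cdot x+t\GG(x)\ge m_\theta(\GG(x))+t\GG(x).$$
Thus $\gamma(\theta,t)$ minimises the convex function $\Ep\mapsto m_\theta(\Ep)+t\Ep$. Fix $\Ep>0$ where $m_\theta$ is differentiable. It follows that $\gamma(\theta,t)>\Ep$ when $t<|m_\theta'(\Ep)|$ and $\gamma(\theta,t)<\Ep$ when $t>|m_\theta'(\Ep)|$. Hence
$$\int_0^T2t\,\mathbf 1\{\gamma(\theta,t)>\Ep\}\,dt=\min\{m_\theta'(\Ep)^2,T^2\}.$$
Now integrate over $\Ep$.
\end{proof}

The second step trades a change in the noise for a change in time. The inequality has the same shape as the Harnack inequality for the heat equation \cite{LY}.

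\begin{lemma}\label{harnack}
Let $\psi$ be $\mu$-strongly convex. For all $\theta,\theta'\in\RR^d$ and $t>t'\ge0$ we have
$$\gamma(\theta,t)\le\gamma(\theta',t')+\frac{\|\theta-\theta'\|^2}{4\mu(t-t')}.$$
\end{lemma}

\begin{proof}
Apply \eqref{monotone} to $x=Q(\theta-ta)$ and $x'=Q(\theta'-t'a)$ and rearrange to get
$$(t-t')\,a\cdot(x-x')\le(\theta-\theta')\cdot(x-x')-\mu\|x-x'\|^2\le\frac{\|\theta-\theta'\|^2}{4\mu}.$$
The left-hand side is $(t-t')(\gamma(\theta,t)-\gamma(\theta',t'))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{formula}]
Let $r_n=\Ex[\GG(x_{n+1})]$, so that $\PReg_N=r_0+\ldots+r_{N-1}$. The function $g(s)=\Ex[\gamma(\eta Z,\eta\sqrt s)]$ is nonincreasing with values in $[0,W(a)]$. Lemma \ref{layer} and the substitution $t=\eta\sqrt s$ give $G_N=\int_0^Ng(s)\,ds$.

For each $n\ge1$ couple $Z_n$ with $Z$ as in Theorem \ref{zhai} and put $e_n=\eta\,\Ex\|Z_n-Z\|^2/(4\mu\sqrt n)$. The function $(1+\log s)^2s^{-3/2}$ is unimodal on $[1,\infty)$, has integral $26$, and is less than $2$. Therefore
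\begin{equation}\label{errors}
\sum_{n=1}^\infty e_n\le\frac{25\,\eta dR^2}{4\mu}\sum_{n=1}^\infty\frac{(1+\log n)^2}{n^{3/2}}\le\frac{175\,\eta dR^2}{\mu}.
\end{equation}
The times $\eta\sqrt{(1+\delta)n}$ and $\eta\sqrt{n/(1+\delta)}$ both differ from $\eta\sqrt n$ by at least $\delta\eta\sqrt n/4$. So \eqref{action} and two applications of Lemma \ref{harnack} give
$$g\big((1+\delta)n\big)-\frac{4e_n}\delta\ \le\ r_n\ \le\ g\Big(\frac n{1+\delta}\Big)+\frac{4e_n}\delta.$$
Since $g$ is nonincreasing we can compare sums with integrals:
\begin{align*}
\sum_{n=1}^{N-1}g\Big(\frac n{1+\delta}\Big)&\le\int_0^Ng\Big(\frac s{1+\delta}\Big)ds\le(1+\delta)G_N,\\
\sum_{n=1}^{N-1}g\big((1+\delta)n\big)&\ge\int_0^Ng\big((1+\delta)s\big)ds-W(a)\ge(1-\delta)G_N-W(a).
\end{align*}
Together with \eqref{errors} and $0\le r_0\le W(a)$ this proves the inequality. By monotone convergence $G_N$ increases to $\Ex[\En(a,\eta Z)]/\eta^2$. Taking $\delta=1/2$ gives the criterion for boundedness. If $G_N\to\infty$, divide by $G_N$, let $N\to\infty$, and then let $\delta\to0$.
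\end{proof}

\begin{proof}[Proof of Theorem \ref{classify}]
By Theorem \ref{worstcase} we may assume (i) and (ii), say $0<\rho_-\le\rho_n\le\rho_+$. Fix an i.i.d sequence and define $Z$ and $r_n$ as above. The times $2\rho_+\sqrt n$ and $\rho_-\sqrt n/2$ differ from $\rho_n\sqrt n$ by at least $\rho_-\sqrt n/2$. So Lemma \ref{harnack} and Theorem \ref{zhai} give a summable sequence $e_n'$ with
$$\Ex[\gamma(\rho_nZ,2\rho_+\sqrt n)]-e_n'\le r_n\le\Ex[\gamma(\rho_nZ,\rho_-\sqrt n/2)]+e_n'.$$
For $0<\rho\le\rho'$ the law of $\rho Z$ is at most $(\rho'/\rho)^d$ times the law of $\rho'Z$, as we see by comparing densities on the range of $\Sigma$. Hence for $K=(\rho_+/\rho_-)^d$ we get
$$K^{-1}\Ex[\gamma(\rho_-Z,2\rho_+\sqrt n)]-e_n'\le r_n\le K\,\Ex[\gamma(\rho_+Z,\rho_-\sqrt n/2)]+e_n'.$$
Sum over $n$ and use Lemma \ref{layer}. The pseudo-regret is bounded if $\Ex[\En(a,\rho_+Z)]$ is finite, and is unbounded if $\Ex[\En(a,\rho_-Z)]$ is infinite. The first statement shows (iii) is sufficient. The second shows it is necessary, because every mean and covariance belong to some bounded distribution. For example take $a+\Sigma^{1/2}\xi$ with $\xi$ uniform on $\{-1,1\}^d$.
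\end{proof}

\section{Polytopes}\label{polytopes}

\noindent In this section the domain is a polytope $\P$, the regulariser is bounded, and $\eta_n=\eta/\sqrt n$. If $a$ is constant on $\P$ the pseudo-regret is zero. Otherwise let $\DD$ be the least positive gap of a vertex. By separating optimal from suboptimal vertices we can write every $x\in\P$ as
\begin{equation}\label{split}
x=(1-\lambda)y+\lambda w\quad\text{with}\quad y,w\in\P,\quad\GG(y)=0,\quad0\le\lambda\le\min\{1,\GG(x)/\DD\}.
\end{equation}

The error term in Theorem \ref{formula} involves the dimension. We first give an upper bound with no explicit dependence on it. Define
$$\omega(\lambda)=\sup_{y,w\in\P}\Big(\psi(y)-\psi\big((1-\lambda)y+\lambda w\big)\Big),\qquad J=\int_0^1\Big(\frac{\omega(\lambda)}\lambda\Big)^2d\lambda.$$
The function $\omega$ is nonnegative. It is nondecreasing because we may move $w$ towards $y$. Convexity of $\psi$ makes $\omega(\lambda)/\lambda$ nonincreasing.

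\begin{theorem}\label{upper}
Let $\sigma=\sup_n(\Ex[W(Z_n)^4])^{1/4}$. For all $N$, and any number of optimal vertices,
$$\PReg_N\le W(a)+\frac{8J/\eta^2+16\sigma^2}\DD.$$
\end{theorem}

\begin{proof}
For $\Ep>0$ put $\ell(\Ep)=\min\{1,\Ep/\DD\}$ and $k(\Ep)=\omega(\ell(\Ep))/\ell(\Ep)$. Suppose $x=x_{n+1}$ has gap $\GG>0$ and write it as in \eqref{split}. The algorithm prefers $x$ to $y$, so
$$\eta\sqrt n\,\GG\le\eta Z_n\cdot(x-y)+\psi(y)-\psi(x)\le\ell(\GG)\big(\eta W(Z_n)+k(\GG)\big).$$
Now $\GG/\ell(\GG)=\max\{\GG,\DD\}$ and $k$ is nonincreasing. Writing $M=\max\{\Ep,\DD\}$ we conclude
$$\GG(x_{n+1})>\Ep\quad\Longrightarrow\quad M\sqrt n\le W(Z_n)+k(\Ep)/\eta.$$
In that case either $n\le4k(\Ep)^2/\eta^2M^2$ or $W(Z_n)\ge M\sqrt n/2$. By Markov's inequality the expected number of turns of the second kind is at most
$$\int_0^\infty\min\Big\{1,\frac{16\sigma^4}{M^4s^2}\Big\}ds=\frac{8\sigma^2}{M^2}.$$
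Integrating over $\Ep$ gives
$$\Ex\sum_{n=1}^\infty\GG(x_{n+1})\le\int_0^\infty\frac{4k(\Ep)^2/\eta^2+8\sigma^2}{\max\{\Ep,\DD\}^2}\,d\Ep=\frac{4(J+\omega(1)^2)/\eta^2+16\sigma^2}\DD.$$
Finally $\omega(1)^2\le J$ and the first turn contributes at most $W(a)$.
\end{proof}

For Subgradient take $\psi(x)=\frac12\|x-y_1\|^2$ with $y_1\in\P$. Then $J\le D^4$, and $\Ex\|Z_n\|^4\le3R^4$ gives $\sigma^2\le\sqrt3D^2R^2$. For $\|a_i\|\le L$ and $\eta=D/L$ we recover the $O(L^2D^2/\DD)$ bound of \cite{AL,ALpoly}.

For Hedge $\omega(\lambda)\le\lambda\log(ed/\lambda)$ and so $J=O(\log^2d)$. If $\|a_i\|_\infty\le L_\infty$ then Hoeffding's inequality gives $\sigma^2=O(L_\infty^2\log d)$. For $\eta=\sqrt{\log d}/L_\infty$ we recover the $O(L_\infty^2\log(d)/\DD)$ bound of \cite{MG}, with ties allowed.

More generally $J$ is finite whenever $\psi$ is H\"older continuous with exponent above $1/2$. Every strongly convex regulariser of that kind is therefore universal on every polytope.

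\subsection{Explicit Criteria}

When the optimum is unique, the noise has no influence on whether the pseudo-regret is bounded.

\begin{theorem}\label{vertex}
Let $\psi$ be bounded and strongly convex, and let the vertex $v$ be the only minimiser of $a$. Choose any $x^\circ$ in the relative interior of $\P$ and put $\varphi(s)=\psi(v+s(x^\circ-v))$. The pseudo-regret is bounded if and only if $\int_0^1\varphi'(s)^2ds<\infty$.
\end{theorem}

\begin{proof}
The function $M_\theta(\Ep)=m_\theta(0)-m_\theta(\Ep)$ is concave, so $0\le M_\theta'(\Ep)\le M_\theta(\Ep)/\Ep$. Together with Hardy's inequality \eqref{hardy} this gives
$$\En(a,\theta)\le I(\theta)\le4\En(a,\theta)\qquad\text{for}\qquad I(\theta)=\int_0^{W(a)}\Big(\frac{M_\theta(\Ep)}\Ep\Big)^2d\Ep.$$
By \eqref{split} we have $\|x-v\|\le D\GG(x)/\DD$ and hence $|M_\theta(\Ep)-M_0(\Ep)|\le\|\theta\|D\Ep/\DD$. So Theorem \ref{formula} says the pseudo-regret is bounded if and only if $I(0)<\infty$.

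It remains to compare $M_0$ with $F(s)=\varphi(0)-\varphi(s)$. Choose $\kappa\in(0,1)$ so small that for each $w\in\P$ there is $w'\in\P$ with $x^\circ=\kappa w+(1-\kappa)w'$. Let $s\le1$ and $\GG(x)\le s\DD$. By \eqref{split} we can write $x=v+s(w-v)$ for some $w\in\P$. Then convexity gives
$$\varphi(s)\le\kappa\psi(x)+(1-\kappa)\psi\big(v+s(w'-v)\big)\le\kappa\psi(x)+(1-\kappa)\psi(v)+sH.$$
Minimising over $x$ gives the first inequality below, and the second holds by definition:
$$\kappa M_0(s\DD)-sH\le F(s)\le M_0\big(s\GG(x^\circ)\big).$$
Since $0\le M_0\le H$, it follows that $I(0)<\infty$ if and only if $F(s)/s$ is square integrable on $(0,1)$.

The function $F$ is concave and continuous, and is finite slightly beyond $s=1$. So on $(0,1)$ the derivative $F'$ is bounded below and is at most $F(s)/s$. With \eqref{hardy} this shows $F(s)/s$ is square integrable if and only if $F'=-\varphi'$ is.
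\end{proof}

Many regularisers in use are sums of functions of the constraint slacks. For these the criterion also covers ties. The test in the introduction is the case $s_j(x)=x(j)$ of the following.

\begin{corollary}\label{separable}
Let $s_1,\ldots,s_k$ be affine functions, each nonconstant on $\P$ with minimum zero. Let $f_1,\ldots,f_k:[0,\infty)\to\RR$ be continuous and convex, and suppose $\psi(x)=\sum_jf_j(s_j(x))$ is strongly convex on $\P$. Then Algorithm 1 is universal if and only if $\int_0^1f_j'(s)^2ds<\infty$ for every $j$.
\end{corollary}

\begin{proof}
Let $K$ bound all the $s_j$ on $\P$. Each $f_j'$ is nondecreasing and bounded above on $(0,K]$. Hence $\omega(\lambda)\le\sum_j\int_0^{K\lambda}|f_j'(s)|\,ds+O(\lambda)$. If the integrals in the statement are finite then \eqref{hardy} gives $J<\infty$, and Theorems \ref{worstcase} and \ref{upper} give universality.

Conversely fix $j$. Choose a vertex $v$ with $s_j(v)=0$ and a mean $a$ that is minimised only at $v$. The function $\varphi'$ in Theorem \ref{vertex} is a sum of $k$ terms, each bounded above on $(0,1)$. If the sum is square integrable then so is each term. The $j$th term is $s_j(x^\circ)f_j'(s\,s_j(x^\circ))$, and $s_j(x^\circ)>0$.
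\end{proof}

The classification also applies to Follow-the-Perturbed-Leader. Let the random vector $\xi$ have a density and a finite mean, and let $x_{n+1}$ be the expected minimiser of $(b_1+\ldots+b_n-\sqrt n\,\xi)\cdot x$. This is Algorithm 1 with $\eta_n=1/\sqrt n$ and $Q(\theta)=\Ex[\argmax_{x\in\P}(\theta+\xi)\cdot x]$. See \cite{ALST}.

\begin{corollary}
Suppose Follow-the-Perturbed-Leader has $O(\sqrt N)$ regret on $\P$. It is universal if and only if $\Ex[W(\xi)^2]<\infty$.
\end{corollary}

\begin{proof}
By Theorems \ref{worstcase} and \ref{classify} we need only examine (iii). If $W(\theta+\xi)<t\DD$ then every maximiser of $(\theta+\xi-ta)\cdot x$ has gap zero. So $\gamma(\theta,t)\le W(a)P(W(\theta+\xi)\ge t\DD)$, and Lemma \ref{layer} gives $\En(a,\theta)\le W(a)\Ex[W(\theta+\xi)^2]/\DD^2$. This proves sufficiency.

Conversely take vertices $v\ne w$ and a mean $a$ minimised only at $v$. Then
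$$\gamma(0,t)\ge\DD\,P\big(\xi\cdot(w-v)>tW(a)\big).$$
So $\En(a,0)<\infty$ forces the positive part of $\xi\cdot(w-v)$ to be square integrable. The maximum of these variables over all pairs is $W(\xi)$.
\end{proof}

\subsection{Repairing a Regulariser}

Let $\psi$ be bounded and $\mu$-strongly convex in an arbitrary norm $|\cdot|$, and let the costs have dual norm at most $L$. For $\eta=\sqrt{H\mu}/L$ the bound \eqref{standard} is $V\sqrt N$ with $V=2L\sqrt{H/\mu}$. The algorithm need not be universal, but a small change makes it so.

\begin{theorem}\label{repair}
For $\delta\in(0,1]$ define
$$\Psi(x)=\min\big\{\psi(y_0)+\delta\psi(y_1)+\delta\psi(y_2):\ y_0,y_1,y_2\in\P,\ x=y_0+\delta(y_1-y_2)\big\}.$$
Algorithm 1 on $\P$ with regulariser $\Psi$ and the same step sizes satisfies
$$\Reg_N\le(1+\delta)V\sqrt N\qquad\text{and}\qquad\PReg_N\le\frac{810\,V^2}{\delta^2\DD}.$$
\end{theorem}

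\begin{proof}
The formula defines a lower semicontinuous convex function on $\P+\delta(\P-\P)$ with values in $[0,3H]$. On $\P$ we have $\Psi\le\psi\le H$, by taking $y_1=y_2=Q(0)$. Cauchy--Schwarz gives
$$|z_0+\delta(z_1-z_2)|^2\le(1+2\delta)\big(|z_0|^2+\delta|z_1|^2+\delta|z_2|^2\big).$$
Applying this to the difference of two optimal decompositions shows $\Psi$ is $\mu/(1+2\delta)$-strongly convex. The regret bound now follows from \eqref{standard}.

For $y,w\in\P$ the point $y+\delta(y-w)$ is in the domain of $\Psi$. Convexity along the line through $y$ and $w$ gives
$$\frac{\Psi(y)-\Psi(y+\lambda(w-y))}\lambda\le\frac{\Psi(y+\delta(y-w))-\Psi(y)}\delta\le\frac{3H}\delta.$$
So for $\Psi$ we have $8J/\eta^2\le18V^2/\delta^2$.

To bound $\sigma$, apply \eqref{standard} for $\psi$, tuned for the bound $2L$, to the costs $a_i-a$ and to the costs $a-a_i$. In both cases the expected payment is zero. Adding the two inequalities gives $\Ex[W(Z_n)]\le4V$. Strong convexity gives $\mu|x-y|^2/8\le H$ on $\P$, so $W(b)\le\sqrt2V$ whenever $b$ has dual norm at most $L$. Changing one cost vector therefore changes $W(Z_n)$ by at most $2\sqrt2V/\sqrt n$. McDiarmid's inequality gives $P(W(Z_n)\ge4V+s)\le e^{-s^2/4V^2}$, and so $\sigma\le(4+32^{1/4})V\le7V$.

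Finally $\DD\le W(a)\le\sqrt2V$ gives $W(a)\le2V^2/\DD$. Substitute these bounds into Theorem \ref{upper}.
\end{proof}

\section{Counterexamples}\label{counter}

\noindent Throughout this section the domain is the simplex.

\subsection{Laziness is not Enough}

The Tsallis regularisers are bounded and strongly convex, so they all give $O(\sqrt N)$ regret. Their behaviour on i.i.d costs changes at $\alpha=1/2$.

\begin{example}
Let $\psi(x)=-\frac1\alpha\sum_jx(j)^\alpha$ with $0<\alpha<1$, and let $\eta_n=\eta/\sqrt n$. For $\alpha>1/2$ the algorithm is universal. Write $p=1/(1-\alpha)$ and let $\DD_j$ be the gap of vertex $j$. For every i.i.d sequence with some $\DD_j>0$ we have
$$\PReg_N\sim\frac{\log N}{\eta^2}\sum_{\DD_j>0}\frac1{\DD_j}\quad\text{if }\alpha=\tfrac12,\qquad\PReg_N\sim\frac{N^{1-p/2}}{(1-p/2)\eta^p}\sum_{\DD_j>0}\DD_j^{1-p}\quad\text{if }\alpha<\tfrac12.$$
\end{example}

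\begin{proof}
The first claim is Corollary \ref{separable}. The coordinates of $Q(\theta-ta)$ are $(\nu-\theta(j)+t\DD_j)^{-p}$ for a Lagrange multiplier $\nu$. An optimal coordinate is at most $1$ and the largest coordinate is at least $1/d$, so $|\nu|\le d+\|\theta\|$. Hence $\gamma(\theta,t)\sim t^{-p}\sum_{\DD_j>0}\DD_j^{1-p}$ as $t\to\infty$, uniformly for $\|\theta\|\le\sqrt t$. The remaining $\theta$ have exponentially small Gaussian probability. Now apply Lemma \ref{layer} and Theorem \ref{formula}.
\end{proof}

So the $1/2$-Tsallis regulariser pays the bandit rate $\sum_j\log(N)/\DD_j$ even with full information. This also shows the H\"older exponent after Theorem \ref{upper} is sharp.

\subsection{Adaptive Step Sizes do not Help}\label{adaptivesection}

One might hope to avoid the problem by increasing the step size when the data looks easy. This fails because two tied actions occasionally behave like an adversary, and the step size must then be small.

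\begin{theorem}\label{adaptive}
Let $d\ge3$ and $\psi(x)=\sum_jf(x(j))$. Suppose $f$ is strictly convex and differentiable on $(0,1)$, possibly infinite at the endpoints, and $\int_0^{1/2}f'(s)^2ds=\infty$. Let each $\eta_n\ge0$ be any measurable function of $b_1,\ldots,b_n$ and of internal randomness. If the expected regret is $O(\sqrt N)$ then the pseudo-regret is unbounded for the costs
$$a_n=(\xi_n,-\xi_n,1,\ldots,1),$$
where the $\xi_n$ are independent uniform signs.
\end{theorem}

\begin{proof}
Let $C\sqrt N$ bound the expected regret for every fixed sequence of signs. Write $U_n=\xi_1+\ldots+\xi_n$ and $u_n=|x_{n+1}(1)-x_{n+1}(2)|$. The hypothesis forces $f'(s)\to-\infty$ as $s\to0$. So all coordinates of $x=x_{n+1}$ are positive, and the optimality conditions give
\begin{equation}\label{kkt}
f'(x(2))-f'(x(1))=2\eta_nU_n,\qquad f'(x(3))=\frac{f'(x(1))+f'(x(2))}2-\eta_nn.
\end{equation}
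In particular $x(1)-x(2)=-\mathrm{sign}(U_n)u_n$.

Fix a large $N$ and let $\beta=6C/\sqrt N\le1$. Let $P$ be the i.i.d law of the first $2N$ signs. Let $\widetilde P$ be the law under which $\xi_{n+1}$ has conditional mean $-\beta\,\mathrm{sign}(U_n)$. Under $\widetilde P$ the conditional expected payment on turn $n+1$ is $\beta u_n+\GG(x_{n+1})\ge0$. The best fixed action pays at most $-|U_{2N}|\le0$. Averaging the regret bound over $\widetilde P$ therefore gives
$$\beta\sum_{n=N}^{2N-1}\widetilde\Ex\big[u_n+\GG(x_{n+1})\big]\le C\sqrt{2N}.$$
Choose $n$ uniformly from $\{N,\ldots,2N-1\}$, independently of everything else. Let $A$ be the event $u_n+\GG(x_{n+1})\le1/2$. Markov's inequality gives $\widetilde P(A)\ge1/2$.

The likelihood ratio $d\widetilde P/dP$ has second moment at most $(1+\beta^2)^{2N}\le e^{72C^2}$ under $P$. So Cauchy--Schwarz gives $P(A)\ge c$, where $c=e^{-72C^2}/4$. Under $P$ each value of $U_n$ has probability at most $1/\sqrt N$. Hence for large $N$, with $P$-probability at least $c/2$, the event $A$ holds and $|U_n|\ge c\sqrt N/8$.

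In that case $x(1)$ and $x(2)$ lie in $[1/4,3/4]$. The first equation in \eqref{kkt} gives
$$\eta_n\le\frac{4\big(f'(3/4)-f'(1/4)\big)}{c\sqrt N}.$$
The second then gives $f'(x(3))\ge-B\sqrt N$ for some $B>0$ independent of $N$. Let $q(t)$ be the length of the interval $\{s\in(0,1):f'(s)<-t\}$. We have shown $\GG(x_{n+1})\ge x(3)\ge q(B\sqrt N)$. Therefore
$$\PReg_{2N}-\PReg_N\ge\frac c2Nq(B\sqrt N)\ge\frac c2\int_N^{2N}q(B\sqrt s)\,ds.$$
Sum over all large powers of two. The sum diverges because $q\le1$ and
$$B^2\int_0^\infty q(B\sqrt s)\,ds=\int_0^\infty2t\,q(t)\,dt=\int_0^1\min\{f'(s),0\}^2ds=\infty.$$
This completes the proof.
\end{proof}

\subsection{Ties Can Break Universality}

In view of Theorem \ref{vertex} it is natural to ask whether the Gaussian average in (iii) is needed on polytopes. The last example shows it is.

\begin{example}
Let $\Ep>0$ and $\eta_n=1/\sqrt n$. On the simplex with three vertices there is a continuous strongly convex regulariser with the following properties. The pseudo-regret is bounded for every i.i.d sequence with a unique optimal vertex, and for every constant sequence. Yet some i.i.d sequence gives pseudo-regret $\Omega(N^{1/2-\Ep})$.
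\end{example}

\begin{proof}
Use the affine coordinates $u=x(1)-x(2)$ and $y=x(3)$. For $0<\alpha<1/2$ define
$$\psi=4u^2+y^2+\max\big\{|u-\tfrac12|-\tfrac14,\ -\tfrac18y^\alpha\big\}.$$
This is continuous and strongly convex. It is locally Lipschitz away from the segment $I=\{y=0,\ 1/4\le u\le3/4\}$. Since $I$ contains no vertex, Theorem \ref{vertex} covers every sequence with a unique optimum.

For a constant sequence, $Q(-ta)$ converges as $t\to\infty$ to the minimiser of $\psi$ on the optimal face. The only proper face that meets $I$ is the edge $y=0$, and there the minimiser is $u=1/8$. So $\psi$ is $K$-Lipschitz near the limit for some $K$. Compare $x=Q(-ta)$ with the nearest point of the optimal face and use \eqref{split}. For large $t$ this gives $t\GG(x)\le KD\GG(x)/\DD$. Hence the gap is eventually zero.

Now take $a_n=(\xi_n,-\xi_n,1)$ with independent uniform signs, so that $\GG=y$. The action $x_{n+1}$ maximises $zu-\sqrt n\,y-\psi$ for $z=-(\xi_1+\ldots+\xi_n)/\sqrt n$. For large $n$ the probability that $3<z<5$ is bounded below. On the strip $3/8<u<5/8$ we have $\psi=4u^2+y^2-y^\alpha/8$. So for such $z$ and large $n$ the action is the interior stationary point given by
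$$u=z/8,\qquad\alpha y^{\alpha-1}/8=\sqrt n+2y.$$
Its gap is $\Omega(n^{-1/(2-2\alpha)})$. Summing gives $\PReg_N=\Omega(N^{1-1/(2-2\alpha)})$, and the exponent tends to $1/2$ as $\alpha\to0$.
\end{proof}

\section*{Appendix A: Regret in the Adversarial Setting}

\noindent Here we prove Theorem \ref{worstcase}. Write $S_n=b_1+\ldots+b_n$, $\eta_0=\eta_1$ and $h(\theta)=\max_{x\in\X}\theta\cdot x$. Define
$$\Phi_n(S)=\frac{\psi^*(-\eta_nS)}{\eta_n}=\max_{x\in\X}\Big(-S\cdot x-\frac{\psi(x)}{\eta_n}\Big),\qquad B_n=\Phi_n(S_{n+1})-\Phi_n(S_n)+b_{n+1}\cdot x_{n+1}.$$
Since $\Phi_0(0)=0$, telescoping gives the usual identity
\begin{equation}\label{identity}
\Reg_N=\sum_{n=0}^{N-1}B_n+\big[h(-S_N)-\Phi_N(S_N)\big]-\sum_{n=0}^{N-1}\big[\Phi_n(S_{n+1})-\Phi_{n+1}(S_{n+1})\big].
\end{equation}
The first bracket lies in $[0,H/\eta_N]$. The bracket in the last sum lies between zero and
\begin{equation}\label{change}
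\psi\big(Q(-\eta_nS_{n+1})\big)\Big(\frac1{\eta_{n+1}}-\frac1{\eta_n}\Big).
\end{equation}

For necessity we use an adversary that holds the algorithm at a point where $Q$ is sensitive and repeatedly pushes it off.

\begin{lemma}\label{kick}
Suppose $1/\eta_N=O(\sqrt N)$, and that some $\kappa>0$ and $\theta_0,\theta_1\in\RR^d$ satisfy
$$(\theta_1-\theta_0)\cdot\big(Q(\theta_1)-Q(\theta_0)\big)>\kappa\|\theta_1-\theta_0\|^2.$$
Then there are $\tau>0$, a finite $H_0\le H$, and costs with $\|b_n\|\le2$, such that for all large $N$
$$\Reg_N\ge\frac{\kappa N}6\min\{\eta_N,\tau\}-\frac{H_0}{\eta_N}.$$
\end{lemma}

\begin{proof}
Write $\theta_1=\theta_0+\ell u$ with $\|u\|=1$ and $\ell>0$. The continuous function $u\cdot Q(\theta_0+su)-\kappa s$ is larger at $s=\ell$ than at $s=0$. So its minimum on $[0,\ell]$ is at some $s_0<\ell$. Put $\theta=\theta_0+s_0u$ and $\tau=\ell-s_0$. Using monotonicity of $Q$ for $s>\tau$, we get
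$$u\cdot\big(Q(\theta+su)-Q(\theta)\big)\ge\kappa\min\{s,\tau\}\qquad\text{for all }s\ge0.$$

Define the targets $p_n=-\theta/\eta_n$. If $S_n=p_n$ the adversary plays $b_{n+1}=-u$, and we call $n$ a {\it push}. Otherwise it plays the vector of norm at most $2$ that brings $S_{n+1}$ closest to $p_{n+1}$. All $B_n$ are nonnegative by convexity, and at a push
$$B_n=\frac1{\eta_n}\int_0^{\eta_n}u\cdot\big(Q(\theta+su)-Q(\theta)\big)\,ds\ge\frac\kappa2\min\{\eta_n,\tau\}.$$

Call $n$ {\it wasted} if neither $n$ nor $n+1$ is a push. The quantity $\max\{\|S_n-p_n\|-1,0\}$ increases by at most $\|p_{n+1}-p_n\|$ on any step, and by at most $\|p_{n+1}-p_n\|-1$ on a wasted step. So the number of wasted $n<N$ is at most
$$\|p_0\|+\sum_{n=0}^{N-1}\|p_{n+1}-p_n\|=\frac{\|\theta\|}{\eta_N}=O(\sqrt N).$$
Hence for large $N$ there are at least $N/3$ pushes with $n<N$.

By induction $\|S_n\|\le\|p_n\|+1$, and so $\|\eta_nS_{n+1}\|\le\|\theta\|+3\eta_1$. Comparing $Q(\theta')$ with $Q(0)$ gives $\psi(Q(\theta'))\le D\|\theta'\|$ for every $\theta'$. So the first factor in \eqref{change} is at most $H_0=\min\{H,D(\|\theta\|+3\eta_1)\}$. The lemma now follows from \eqref{identity}.
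\end{proof}

\begin{proof}[Proof of Theorem \ref{worstcase}]
If $\psi$ is $\mu$-strongly convex then smoothness of $\psi^*$ gives $B_n\le\eta_nL^2/2\mu$. So \eqref{identity} gives
$$\Reg_N\le\frac H{\eta_N}+\frac{L^2}{2\mu}\sum_{n=0}^{N-1}\eta_n.$$
This proves sufficiency. For $\eta_n=\eta/\sqrt n$ the sum is at most $2\eta\sqrt N$, which proves \eqref{standard}.

For necessity suppose $\Reg_N\le C\sqrt N$ whenever all $\|b_n\|\le2$. Fix a unit vector $a$. Play $N$ zero costs followed by $N$ copies of $a$. The regret is $\sum_{j=0}^{N-1}\gamma(0,\eta_{N+j}j)\ge\sum_{j=0}^{N-1}\gamma(0,\eta_Nj)$. Comparing with an integral gives
\begin{equation}\label{late}
\int_0^{N\eta_N}\gamma(0,t)\,dt\le C\eta_N\sqrt{2N}.
\end{equation}

{\it The step sizes are not too small.} Since $\X$ is not a point we can choose $a$ with $\gamma(0,0)>0$. By continuity there are $\gamma_0,t_0>0$ such that the left-hand side of \eqref{late} is at least $\gamma_0\min\{N\eta_N,t_0\}$. For large $N$ the minimum cannot be $N\eta_N$. Hence $\eta_N\ge\gamma_0t_0/(C\sqrt{2N})$.

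{\it The step sizes are not too large.} For the same $a$, inequality \eqref{late} shows $\gamma(0,t)$ is not constant. So Lemma \ref{kick} applies with $\theta_0=0$ and $\theta_1=-ta$ for some $t,\kappa>0$. It gives $N\min\{\eta_N,\tau\}=O(\sqrt N)$. This completes the proof of (i).

{\it The regulariser is bounded.} Let $N\to\infty$ in \eqref{late} and use (i). We get a constant $C'$ with $\int_0^\infty\gamma(0,t)\,dt\le C'$ for every unit vector $a$. The function $h(-ta)-\psi^*(-ta)$ vanishes at $t=0$ and has derivative $\gamma(0,t)$. Hence $\psi^*\ge h-C'$ everywhere. Taking conjugates gives $\psi\le C'$ on $\X$.

{\it The regulariser is strongly convex.} We now know that $H_0\le C'$ in Lemma \ref{kick}, and that $\eta_N<\tau$ for large $N$. So every $\kappa$ to which the lemma applies satisfies $\kappa N\eta_N/6\le C\sqrt N+C'/\eta_N$ for large $N$. By (i) this bounds $\kappa$ by a constant $K$ independent of $\theta_0$ and $\theta_1$. Thus \eqref{smooth} holds and $\psi$ is $1/K$-strongly convex.
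\end{proof}

\section*{Appendix B: Convex Analysis}

\noindent The following facts are standard \cite{RW,Orabona}. The conjugate $\psi^*$ is convex and continuously differentiable with gradient $Q$, and $\psi^{**}=\psi$. If $\psi$ is $\mu$-strongly convex, where $\mu=0$ is allowed, then
\begin{equation}\label{monotone}
(\theta-\theta')\cdot\big(Q(\theta)-Q(\theta')\big)\ge\mu\|Q(\theta)-Q(\theta')\|^2.
\end{equation}
If $\psi$ is $\mu$-strongly convex in a norm with dual $|\cdot|_*$ then $\psi^*(\theta+z)\le\psi^*(\theta)+z\cdot Q(\theta)+|z|_*^2/2\mu$. Conversely $\psi$ is $1/K$-strongly convex in the Euclidean norm provided
\begin{equation}\label{smooth}
(\theta-\theta')\cdot\big(Q(\theta)-Q(\theta')\big)\le K\|\theta-\theta'\|^2\qquad\text{for all }\theta,\theta'.
\end{equation}
We also use Hardy's inequality \cite{HLP}. For $0<A\le\infty$ and measurable $f$ it says
\begin{equation}\label{hardy}
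\int_0^A\Big(\frac1s\int_0^s|f(r)|\,dr\Big)^2ds\le4\int_0^Af(s)^2\,ds.
\end{equation}

\section*{Appendix C: Probability}

\noindent The coupling in Section 3 comes from the following central limit theorem.

\begin{theorem}[Zhai \cite{Zhai}, Theorem 1.1]\label{zhai}
Let $X_1,\ldots,X_n$ be i.i.d random vectors in $\RR^d$ with mean zero, covariance $\Sigma$ and $\|X_i\|\le R$. Then $n^{-1/2}\sum_iX_i$ can be coupled with a centred Gaussian vector $Z$ of covariance $\Sigma$ so that
$$\Ex\Big\|\frac1{\sqrt n}\sum_{i=1}^nX_i-Z\Big\|^2\le\frac{25\,dR^2(1+\log n)^2}n.$$
\end{theorem}

If $\Sigma$ is singular we apply the theorem in the range of $\Sigma$. Theorem \ref{repair} uses McDiarmid's inequality \cite{McD}: if changing one of $n$ independent variables changes a function $F$ of them by at most $c$, then $P(F\ge\Ex[F]+s)\le\exp(-2s^2/nc^2)$ for all $s\ge0$.

\end{document}
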